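# Constant-factor approximation and integrality gaps for influence diagrams

Claude

*Autonomous unpublished manuscript*

**Abstract.** Integer programming approaches to influence diagrams rely on linear relaxations that are exact on soluble diagrams but come with no guarantee on the others. We determine the graphs on which a constant-factor guarantee is possible. The graph is fixed, the state spaces are arbitrary and the rewards are nonnegative. Actions may be forbidden at some observations, as they are at the nodes of a branch-and-bound tree.

To each decision and utility we attach a region of the moral graph, and we call a diagram *stratified* if the regions of each utility form a chain. On a stratified diagram, an explicit linear program of polynomial size can be rounded with a loss that depends only on the graph. On every other diagram, this program has a polynomially large gap, no linear relaxation of polynomial size has a bounded gap, and constant-factor approximation is NP-hard. The stratified class contains all soluble diagrams and also NP-hard ones. For sequential teams and memoryless partially observed models, the dichotomy holds without forbidden actions.

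## 1 Introduction

This paper asks which influence diagrams allow the maximum expected utility to be bounded, and attained, within a constant factor in polynomial time. We first set up the problem, in the framework of Parmentier et al. (2019), and describe the linear program used throughout.

### 1.1 The framework of influence diagrams with admissible actions

An *influence diagram* is an acyclic digraph $G=(V,E)$ with chance vertices $V^c$, decision vertices $V^a$ and utility vertices $V^r$. Utility vertices have no children. We write $\mathrm{pa}(v)$ for the set of parents of $v$, and $\mathrm{fa}(v)=\mathrm{pa}(v)\cup\{v\}$ for its *family*. An *instance* on $G$ specifies:

- a finite state space $\mathcal X_v$ for each chance or decision vertex;
- a conditional distribution $p_v(x_v\mid x_{\mathrm{pa}(v)})$ for each chance vertex;
- a reward $r_t(x_{\mathrm{pa}(t)})\ge0$ for each utility vertex $t$;
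- a nonempty set $\mathcal A_v(o)\subseteq\mathcal X_v$ of *admissible actions* for each decision $v$ and observation $o\in\mathcal X_{\mathrm{pa}(v)}$.

A *policy* $\delta$ selects actions $\delta_v(o)\in\mathcal A_v(o)$. An assignment $x$ of the chance and decision vertices *follows* $\delta$ if $x_v=\delta_v(x_{\mathrm{pa}(v)})$ for every decision $v$. Let $p(x)=\prod_{v\in V^c}p_v(x_v\mid x_{\mathrm{pa}(v)})$. The *maximum expected utility* is

$$\mathrm{MEU}=\max_\delta\sum_{x\text{ follows }\delta}p(x)\sum_{t\in V^r}r_t(x_{\mathrm{pa}(t)}).\tag{1}$$

Randomized policies do not increase this value.

An instance is *unrestricted* if all actions are admissible. Admissible sets are standard for Markov decision processes. They are also exactly what branching on the binary policy variables of an integer program produces. A guarantee for all instances is therefore a guarantee at every node of the branch-and-bound tree.

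The graph $G$ is fixed, and the input consists of explicit rational tables. We denote by $N$ the size of the largest state space.

**Example 1.** A supervisor observes the fault $x$ of a machine and sends a technician a code $u$, chosen among $n$ codes. The technician sees only the code and performs a repair $w$. The diagram is $x\to u\to w$, with one utility depending on all three vertices.

Suppose that $x$ is uniform on a ground set, that $w$ ranges over a family of subsets, and that the reward is $\mathbf 1[x\in w]$. Then (1) is the maximum coverage problem with budget $n$.

**Example 2.** A memoryless partially observed Markov decision process (POMDP) has arcs $s_i\to o_i\to a_i$. The state $s_{i+1}$ and the utility $t_i$ both have parents $s_i$ and $a_i$.

Neither example is soluble once there are two decisions. We will see that they fall on opposite sides of the dichotomy.

### 1.2 Bounding the expected utility through linear programs

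The objective of (1) is multilinear in the indicators $\mathbf 1[\delta_v(o_v)=a_v]$. For each $Y\subseteq V^a$, replace the product of these indicators over $v\in Y$ by a variable $Q_Y(a_Y\mid o_Y)$. The observations $o_v$ range independently, even when decisions share parents. We call $Q$ a *box* if

$$Q\ge0,\qquad Q_\emptyset=1,\qquad\sum_{a_v}Q_Y(a_Y\mid o_Y)=Q_{Y\setminus v}(a_{Y\setminus v}\mid o_{Y\setminus v})\quad(v\in Y).\tag{2}$$

For an assignment $x$, write $Q_Y[x]=Q_Y\big(x_Y\mid(x_{\mathrm{pa}(v)})_{v\in Y}\big)$. The *product relaxation* is

$$\mathrm{LP}=\max_Q\ \sum_xp(x)\,Q_{V^a}[x]\sum_{t\in V^r}r_t(x_{\mathrm{pa}(t)}),\tag{3}$$

where $Q$ ranges over the boxes with $Q_{\{v\}}(a\mid o)=0$ for $a\notin\mathcal A_v(o)$. It has polynomial size, and $\mathrm{MEU}\le\mathrm{LP}$. Let $\mathrm{gap}(G)\in[1,\infty]$ be the least $\lambda$ such that $\mathrm{LP}\le\lambda\,\mathrm{MEU}$ on all instances.

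**Remark 1.** Program (3) implies the independence cuts of Parmentier et al. (2019) on every rooted junction tree. By (2), $Q_{V^a}$ lies, as a function of each pair $(a_v,o_v)$, in the span of the deterministic rules of $v$. It is therefore an affine combination of products of such rules. Hence $p(x)Q_{V^a}[x]$ satisfies every linear equation that holds for the distributions of all unrestricted policies.

In Example 1, program (3) also contains the inequalities $Q_{\{u,w\}}\le Q_{\{w\}}$ of the classical coverage relaxation.

### 1.3 Literature

Lauritzen and Nilsson (2001) introduced diagrams with limited memory and the notion of solubility. Parmentier et al. (2019) gave an integer program whose strengthened relaxation is exact on soluble diagrams, and observed small gaps on two non-soluble families. Cohen and Parmentier (2022) and Terho et al. (2026) develop related formulations.

Mauá et al. (2012) proved hardness of approximation when the graph is part of the input. Particular fixed information structures were shown to be NP-hard by Tsitsiklis and Athans (1985) and by Papadimitriou and Tsitsiklis (1986). Cogill and Lall (2006) approximate static teams within a factor that grows with the action sets. For maximum coverage, the best ratio is $1-1/e$ (Cornuéjols et al., 1977; Feige, 1998).

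The closest classification we know is that of Sevenster (2014) for independence-friendly quantifier prefixes. There, two patterns, called Henkin and signalling, produce NP-hardness. Our results show that their analogues behave differently under approximation. To our knowledge, no classification of influence diagrams by constant-factor approximability was available.

Program (3) is a linearization in the sense of Sherali and Adams (1990), and (2) are the non-signalling conditions. Saldi and Yüksel (2022) discuss such relaxations for teams. Barman and Fawzi (2018) obtain the tight ratio $1-1/e$ for channel coding, where the reward has a special form.

We borrow three further ideas. The first is the closure under deterministic decisions (Geiger et al., 1990; Lee and Bareinboim, 2020). The second is randomized rounding on a tree (Garg et al., 2000). The third is the incidence bound for the CHSH game over a finite field (Bavarian and Shor, 2015).

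### 1.4 Contributions

- We define stratified diagrams, which can be recognized in polynomial time.
- We round (3) on every stratified diagram, with a loss independent of the state spaces and the parameters.
- On every other diagram, we rule out a constant factor for all linear relaxations of polynomial size and, unless P = NP, for all polynomial-time algorithms.
- With one utility, we show that the gap is either $1$ or at least $e/(e-1)$. We also show that the constant must in general grow exponentially with the number of decisions.
- We remove admissible sets from the lower bounds for a class containing all sequential teams and both test families of Parmentier et al. (2019).

### 1.5 Organization of the paper

Section 2 collects tools. Section 3 defines stratified diagrams, states the dichotomy and describes their structure. Section 4 proves the upper bound and Section 5 the lower bounds. Section 6 treats exact constants and unrestricted instances.

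## 2 Tools from graphical models and hardness of approximation

### 2.1 Graph notation

Ancestors and descendants are always proper. The *moral graph* of a diagram joins two vertices when they belong to a common family. For a utility $t$, let $G_t$ be the diagram induced by $t$ and its ancestors. Let $\mathrm{LP}_t$ and $\mathrm{MEU}_t$ be the values of an instance restricted to $G_t$.

**Lemma 1.** *We have $\mathrm{LP}\le\sum_t\mathrm{LP}_t$ and $\mathrm{MEU}\ge\max_t\mathrm{MEU}_t$. Every instance on $G_t$ extends to an instance on $G$ with the same two values.*

*Proof.* In the term of (3) that belongs to $t$, sum out the vertices outside $G_t$ in reverse topological order. A chance vertex disappears because its table sums to one, and a decision disappears by (2). What remains is the objective on $G_t$.

Since rewards are nonnegative, a policy on $G_t$ can be completed arbitrarily without loss. For the last claim, use singleton state spaces and zero rewards outside $G_t$. ∎

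### 2.2 Projection games

A *projection game* has a random edge $e=(i,j)$ between two finite sets of vertices, a label set $\Sigma$, and maps $\pi_e:\Sigma\to\mathbb Z_k$. Its value is

$$s=\max_{\ell,\ell'}\ \mathbb P\big(\pi_e(\ell'(j))=\ell(i)\big).$$

A *unique game* has $n$ variables with labels in $\mathbb Z_k$, and bijective constraints between pairs of distinct variables. Its value is the largest fraction of constraints that one labeling satisfies.

We use the following published results.

**(A)** For every $\varepsilon>0$, it is NP-hard to distinguish projection games of value $1$ from those of value at most $\varepsilon$ (Arora et al., 1998; Raz, 1998).

**(B)** For every $\varepsilon>0$, it is NP-hard to distinguish maximum coverage instances in which all elements can be covered from those in which at most a fraction $1-1/e+\varepsilon$ can be covered (Feige, 1998).

**(C)** Consider linear programs for unique games whose constraints depend only on $n$ and $k$. Each labeling is represented by a feasible point, and each game by a linear objective that gives every labeling its true value. For every $\eta>0$ there is $k$ such that no family of such programs, of size polynomial in $n$, has optimum at most $1-\eta$ on all games of value at most $\eta$ (Lee et al., 2015, Section 7).

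We also use the inequality of Harris (1960): decreasing events $E_1,\dots,E_h$ in independent Bernoulli variables satisfy $\mathbb P(\bigcap_lE_l)\ge\prod_l\mathbb P(E_l)$.

## 3 Stratified influence diagrams

### 3.1 Definition and main properties

Fix a utility $t$ and work in $G_t$. Call a set of vertices *closed* if it contains every decision all of whose parents it contains.

**Definition 1.** The *knowledge* $K_v$ of a decision $v$ is the smallest closed set containing $\mathrm{pa}(v)$. Its *region* $\Gamma_v$ is the connected component of $t$ in the moral graph of $G_t$ after deletion of $K_v$.

The diagram $G$ is *stratified* if, for every utility $t$, the regions of the decisions of $G_t$ are totally ordered by inclusion. A *signal* is an arc $u\to w$ between decisions such that $\Gamma_u\subsetneq\Gamma_w$.

Thus $K_v$ contains what $v$ observes or can recompute from the policy, including $v$ itself. The region $\Gamma_v$ contains the unknown variables that remain relevant to the reward.

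In Example 1, $\Gamma_u=\{t\}$ and $\Gamma_w=\{t,x\}$, so the diagram is stratified and has one signal. In Example 2 with $t=t_2$, we have $o_1\in\Gamma_{a_2}\setminus\Gamma_{a_1}$ and $o_2\in\Gamma_{a_1}\setminus\Gamma_{a_2}$, so the diagram is not stratified.

To state the result, we need a general notion of relaxation. A *linear relaxation* assigns a polyhedron to each choice of state spaces, probabilities and admissible sets. A linear image of this polyhedron must contain, for every policy, the vector of marginal distributions on the sets $\mathrm{pa}(t)$. The rewards enter only through the objective. The size of the relaxation is its number of inequalities.

**Theorem 1.** *Let $G$ be an influence diagram.*

1. *If $G$ is stratified, then $\mathrm{gap}(G)\le|V^r|\,6^{|V^a|}$. A randomized polynomial-time algorithm returns a policy of expected value at least $\mathrm{LP}/(|V^r|\,6^{|V^a|})$.*
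2. *If $G$ is not stratified, then:*
   - *(a) for every $\varepsilon>0$, it is NP-hard to distinguish $\mathrm{MEU}=1$ from $\mathrm{MEU}\le\varepsilon$;*
   - *(b) there are instances with $\mathrm{LP}/\mathrm{MEU}=\Omega(N^{1/20})$;*
   - *(c) no linear relaxation of size polynomial in $N$ has a bounded gap.*

The proof occupies Sections 3.2 to 5. Both parts rest on the following lemma.

**Lemma 2.** *Let $u,v$ be decisions of $G_t$.*

- *(a) Every $w\in K_u\setminus\mathrm{pa}(u)$ is a decision with $\mathrm{pa}(w)\subseteq K_w\subseteq K_u$.*
- *(b) A family that meets $\Gamma_v$ lies in $\Gamma_v\cup K_v$. Every decision in $\Gamma_v$ has a parent in $\Gamma_v$.*
- *(c) $\Gamma_u\subseteq\Gamma_v$ if and only if $\mathrm{pa}(v)\cap\Gamma_u=\emptyset$.*
- *(d) If a vertex $w\notin\Gamma_u$ is not an ancestor of $u$, then $w\in K_u\setminus\mathrm{pa}(u)$.*
- *(e) If $\Gamma_u\subsetneq\Gamma_v$, then $K_u\subseteq\Gamma_v\cup K_v$.*

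*Proof.* Part (a) follows from the definition of the closure.

For (b), families are cliques of the moral graph. Moreover, a decision outside $K_v$ has a parent outside $K_v$.

For (c), the forward direction holds because $\mathrm{pa}(v)$ avoids $\Gamma_v$. Conversely, the complement of $\Gamma_u$ is closed by (b). If it contains $\mathrm{pa}(v)$, it contains $K_v$. The connected set $\Gamma_u$, which contains $t$, then lies in $\Gamma_v$.

For (d), take a directed path from $w$ to $t$. It meets $K_u$ and contains no parent of $u$. Applying (a) backwards along the path gives $w\in K_u\setminus\mathrm{pa}(u)$.

For (e), part (c) shows that $\mathrm{pa}(u)$ meets $\Gamma_v$. By (b), the set $\Gamma_v\cup K_v$ contains $\mathrm{pa}(u)$. This set is closed: a decision with all its parents in it either has a parent in $\Gamma_v$, in which case (b) applies, or has all its parents in $K_v$. ∎

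**Remark 2.** Soluble diagrams are stratified and have no signal. Indeed, if $\mathrm{pa}(u)$ meets $\Gamma_v$, the moralization criterion for d-separation shows that $u$ is s-reachable from $v$. A decision is also s-reachable from its decision parents. By Lemma 2(c), two incomparable regions, or a signal, would give a cycle of length two in the relevance graph.

### 3.2 Building blocks of decisions

Suppose that $G=G_t$ is stratified. The sets $K_v$ need not be nested, as a Markov decision process shows. We split the decisions into blocks inside which they are.

If $\Gamma_u=\Gamma_v$, then $K_u$ and $K_v$ are comparable. This follows from Lemma 2(d) and (a), since one of the two decisions is not an ancestor of the other. We may therefore list the decisions by increasing region, then by increasing knowledge, with descendants before ancestors in the remaining ties. By Lemma 2(e),

$$u\text{ listed before }v\quad\Longrightarrow\quad\Gamma_u\subseteq\Gamma_v\ \text{ and }\ K_u\subseteq\Gamma_v\cup K_v.\tag{4}$$

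Signals point forward in the list. Cut the list at every gap that no signal crosses, and call the resulting intervals $Y_1,\dots,Y_n$ the *blocks*. Put $F_j=Y_1\cup\dots\cup Y_j$ and $\bar F_j=V^a\setminus F_j$.

**Proposition 1.** *No decision of $\bar F_j$ is a descendant of a decision of $F_j$. In each block the sets $K_v$ form a chain, and the last decision has the smallest one.*

*Proof.* Suppose that $w\in\bar F_j$ is a descendant of $u\in F_j$. By (4), $w\notin\Gamma_u$. Lemma 2(d) and (a), applied backwards along a directed path from $u$ to $w$, show that the path contains only decisions. It therefore has an arc $u'\to w'$ from $F_j$ to $\bar F_j$.

The same two statements give $K_{w'}\subseteq K_{u'}$. If $u'$ and $w'$ had the same region, $w'$ would be listed first. So this arc is a signal that crosses a cut, which is impossible.

For the second claim, we first show that every signal $u\to w$ satisfies

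$$K_v=K_u\setminus\Gamma_v\qquad\text{whenever }\Gamma_u\subsetneq\Gamma_v\subseteq\Gamma_w.\tag{5}$$

The decision $u$ has a parent in $\Gamma_v$ by Lemma 2(c). It lies outside $\Gamma_w$, hence outside $\Gamma_v$. Lemma 2(b) gives $u\in K_v$, and Lemma 2(a) then forces $u\in\mathrm{pa}(v)$. Thus $v$ is not an ancestor of $u$, and $v\notin\Gamma_u$, so $K_v\subseteq K_u$. Lemma 2(e) completes the proof of (5).

Now take a block with at least two decisions. Its first decision $u_0$ is the tail of a signal whose head lies in the block. Hence the regions of the block are $\Gamma^0\subsetneq\dots\subsetneq\Gamma^k$ with $k\ge1$.

For each $i\ge1$, some signal of the block crosses the gap between the regions $\Gamma^{i-1}$ and $\Gamma^i$. Let $u$ be its tail. By (5), all decisions with region $\Gamma^i$ have knowledge $K_u\setminus\Gamma^i$. For $i\ge2$, this set is contained in $K_u\setminus\Gamma^{i-1}$, the common knowledge at region $\Gamma^{i-1}$. For $i=1$ we may take $u=u_0$, which has the least knowledge among the decisions of the block with region $\Gamma^0$. ∎

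## 4 Rounding the product relaxation

### 4.1 Rounding a chain

We first treat decisions with nested information. Let $L_1\subseteq\dots\subseteq L_h$ be sets of chance and decision vertices. Let $U_1,\dots,U_h$ be disjoint sets of decisions such that $\mathrm{fa}(v)\subseteq L_i$ for $v\in U_i$. Put

$$U_{\le i}=U_1\cup\dots\cup U_i,\qquad B_i=L_i\setminus U_{\le i}.$$

An assignment $x$ *follows* maps $f_i:\mathcal X_{B_i}\to\mathcal X_{U_i}$ if $x_{U_i}=f_i(x_{B_i})$ for all $i$. The difficulty is that $B_i$ may contain better informed decisions, whose choices select the entry of $f_i$ that is used.

Let $\gamma_1=1$, $\gamma_2=1-1/e$, and $\gamma_h=6^{-h}$ for $h\ge3$.

**Lemma 3.** *Given a box $Q$ on $U_{\le h}$ and weights $\psi\ge0$ on $\mathcal X_{L_h}$, one can sample maps $f_1,\dots,f_h$ in polynomial time such that*

$$\mathbb E\sum_{x\text{ follows }f}\psi(x)\ \ge\ \gamma_h\sum_x\psi(x)\,Q_{U_{\le h}}[x].$$

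*Proof.* Set $L_0=\emptyset$. Form a tree whose nodes at level $i$ are the assignments $x\in\mathcal X_{L_i}$. The parent of $x$ is its restriction to $L_{i-1}$. Its *label* is $x_{B_i}$, and its *mass* is $q(x)=Q_{U_{\le i}}[x]$. The root has mass $1$.

For every node $y$ at level $i$, every level $l>i$ and every label $b$ at level $l$, we claim that

$$\sum\big\{q(x):x\text{ has level }l,\text{ has label }b\text{ and descends from }y\big\}\le q(y).\tag{6}$$

The summation variables are the decisions of $U_{i+1}\cup\dots\cup U_l$ that lie outside $L_i$. Remove the decisions $v$ of $U_{i+1}\cup\dots\cup U_l$ from the index set of $Q$ in reverse topological order.

- If $v\in L_i$, its value is prescribed. By (2), its removal can only increase $Q$.
- If $v\notin L_i$, it is not a parent of any decision left in the index set. The sum over $x_v$ is then the one in (2).

At the end we are left with $q(y)$, which proves (6).

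*One level.* Draw $f_1(b)$ independently for each label $b$, selecting each node $x$ with that label with probability $q(x)$. This is possible by (6).

*Two levels.* Draw $f_1$ in the same way. A set $W$ of nodes at level 1 contains a selected node with probability at least

$$1-e^{-q(W)}\ge\gamma_2\min\{1,q(W)\}.$$

Among the leaves with label $b$ whose parent is selected, let $f_2(b)$ choose one of greatest weight. For a threshold $\tau\ge0$, consider the leaves with label $b$ and weight above $\tau$, and let $W$ be the set of their parents. By (6), their total mass is at most $\min\{1,q(W)\}$. Integrating over $\tau$ and summing over $b$ gives the claim.

*Any number of levels.* Independently mark each non-root node $x$ of positive mass with probability $q(x)/(3q(y))$, where $y$ is its parent. This is at most $1/3$ by (6). Call a node *active* if it and all its non-root ancestors are marked. If some active node $x$ at level $i$ has label $b$, set $f_i(b)=x_{U_i}$ for one such node. Define the remaining entries arbitrarily.

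Fix a leaf $x$ of positive mass, with ancestors $x^0,\dots,x^h=x$. It is active with probability $3^{-h}q(x)$. Condition on this event. A *rival* at level $l$ is a node other than $x^l$ with the same label as $x^l$. If no rival is active, then $x$ follows $f$.

Consider a rival $x'$ at level $l$ whose last common ancestor with $x$ is $x^i$. It is active with conditional probability $3^{i-l}q(x')/q(x^i)$. By (6), the expected number of active rivals at level $l$ is at most $\sum_{i<l}3^{i-l}\le1/2$.

So the event $E_l$ that no rival at level $l$ is active has conditional probability at least $1/2$. These events are decreasing in the remaining marks, which are still independent. By the Harris inequality, $x$ follows $f$ with probability at least $3^{-h}2^{-h}q(x)$. ∎

### 4.2 Rounding a stratified diagram

**Proposition 2.** *Let $G=G_t$ be stratified, and let $h_j$ be the number of distinct sets $K_v$ in the block $Y_j$. In randomized polynomial time, one can find a policy of expected value at least $\mathrm{LP}\cdot\prod_j\gamma_{h_j}$.*

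*Proof.* Let $Q$ be optimal for (3), and put

$$\omega(x)=p(x)\,r_t(x_{\mathrm{pa}(t)})\prod_{v\in V^a}\mathbf 1[x_v\in\mathcal A_v(x_{\mathrm{pa}(v)})].$$

This is a product of nonnegative factors, each depending on one family.

Consider a block $Y_j$ with knowledge sets $K^1\subsetneq\dots\subsetneq K^{h_j}$. Define

$$U_i=\{v\in Y_j:K_v=K^i\},\qquad L_i=K^i\setminus F_{j-1}.$$

By Proposition 1, no decision of $Y_j$ has a parent in $F_{j-1}$, so these sets satisfy the assumptions of Section 4.1. By Lemma 2(a),

$$B_i\subseteq\mathrm{pa}(v)\cup(K_v\cap\bar F_j)\qquad(v\in U_i).\tag{7}$$

We will choose maps $f_i$ for the blocks in turn. Let $\chi_j(x)$ indicate that $x$ follows the maps of $Y_j$, and set

$$\mathrm{val}_j=\sum_x\omega(x)\,\chi_1(x)\cdots\chi_j(x)\,Q_{\bar F_j}[x].$$

Then $\mathrm{val}_0=\mathrm{LP}$.

*Step 1: isolating a block.* Let $z$ be the last decision of $Y_j$, and put

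$$\Lambda=(\Gamma_z\cup F_j)\setminus\{t\},\qquad C=K_z\setminus F_j.$$

By (4), $\Lambda$ and $C$ partition $(\Gamma_z\cup K_z)\setminus\{t\}$, and this set contains $K_v$ for every $v\in F_j$. In particular, $\chi_1,\dots,\chi_j$ depend only on the variables in $\Lambda\cup C$. We need three further facts.

1. The family of a decision $v\in\bar F_j$ avoids $\Lambda$. It avoids $\Gamma_z\subseteq\Gamma_v$, and it avoids $F_j$ by Proposition 1.
2. Every factor of $\omega$ that involves $\Lambda$ depends only on $\Lambda\cup C$. For the factor of a decision, this follows from what precedes. For the factor of any other vertex $c$, it suffices by Lemma 2(b) to show that $\mathrm{fa}(c)$ meets $\Gamma_z$. The only case to check is that $c$ has a parent $u\in F_j$. Then $c\in\Gamma_u\subseteq\Gamma_z$ by Lemma 2(d) and (a).
3. We have $C\subseteq B_i$ for all $i$, because $K_z=K^1$. The maps of the block can therefore be chosen separately for each value of $x_C$.

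*Step 2: rounding the block.* Write $x=(x_\Lambda,y)$. By Step 1,

$$\omega\,\chi_1\cdots\chi_{j-1}=\omega_{\rm out}(y)\,\omega_{\rm in}(x_\Lambda,y_C)$$

with nonnegative factors, and $Q_{\bar F_j}[x]$ depends only on $y$.

When $Q_{\bar F_j}[y]>0$, fix in $Q$ the observations and actions that $y$ gives to $\bar F_j$, and divide by $Q_{\bar F_j}[y]$. By (2), the result is a box $Q^y$ on $Y_j$. The other values of $y$ contribute nothing, so

$$\mathrm{val}_{j-1}=\sum_y\omega_{\rm out}(y)\,Q_{\bar F_j}[y]\ \sum_{x_\Lambda}\omega_{\rm in}(x_\Lambda,y_C)\,Q^y_{Y_j}[x_\Lambda,y_C].$$

For each value $c$ of $y_C$, select a $y$ with $y_C=c$ that maximizes the inner sum. Apply Lemma 3 to $Q^y$. The weight $\psi$ is $\omega_{\rm in}$ summed over the variables outside $L_{h_j}$, and is zero unless $x_C=c$. Use the resulting maps on the arguments with $x_C=c$.

For every $y$, the new inner sum $\sum_{x_\Lambda}\omega_{\rm in}\chi_j$ is then, in expectation, at least $\gamma_{h_j}$ times the old one. Hence $\mathbb E\,\mathrm{val}_j\ge\gamma_{h_j}\,\mathbb E\,\mathrm{val}_{j-1}$.

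*Step 3: recovering a policy.* Let $T$ be the set of assignments with $\omega(x)>0$ that follow the maps of all blocks. Thus $\mathrm{val}_n=\sum_{x\in T}\omega(x)$. We claim that two assignments in $T$ that agree on $\mathrm{pa}(v)$ also agree on the decision $v$.

We argue by downward induction on the block $Y_j$ containing $v$. Consider the decisions $w\in(K_v\cap\bar F_j)\setminus\mathrm{pa}(v)$ in topological order. By Lemma 2(a) and Proposition 1, each parent of $w$ lies in $\mathrm{pa}(v)$ or in $K_v\cap\bar F_j$. The two assignments therefore agree on $\mathrm{pa}(w)$, and they agree on $w$ by the induction hypothesis. By (7) they agree on $B_i$, where $v\in U_i$, and hence on $v$.

Consequently $T$ prescribes at most one action for each observation, and that action is admissible. Complete these prescriptions to a policy. Every $x\in T$ follows it, so its value is at least $\mathrm{val}_n$. Since $G$ is fixed, all the sums above have polynomially many terms. ∎

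*Proof of Theorem 1, part 1.* Apply Proposition 2 to a utility with the largest $\mathrm{LP}_t$. Conclude with Lemma 1 and $\sum_jh_j\le|V^a|$. ∎

## 5 Non-stratified influence diagrams

### 5.1 Embedding a game

Consider a game with questions $\alpha,\beta$, answers $a,b$ and payoff $R(\alpha,\beta,a,b)\ge0$. The first player answers $a=f(\alpha)$. The second answers $b=g(\beta)$ in the *silent* version, and $b=g(\beta,a)$ in the *one-way* version. The value is the maximum of $\sum_{\alpha,\beta}R$ over $f$ and $g$.

A two-player box $P$ has value $\sum R\cdot P(a,b\mid\alpha,\beta)$ in the silent version, and $\sum R\cdot P(a,b\mid\alpha,(\beta,a))$ in the one-way version. These sums run over all quadruples $(\alpha,\beta,a,b)$.

**Lemma 4.** *Let $u,v$ be decisions of $G_t$ such that $\Gamma_v\not\subseteq\Gamma_u$ and $u$ is not a descendant of $v$. Assume that $\Gamma_u\not\subseteq\Gamma_v$ or that $\beta$ takes only one value. Use the one-way version if $v$ is a descendant of $u$, and the silent version otherwise.*

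*One can construct in polynomial time an instance on $G_t$ such that $\mathrm{MEU}$ is the value of the game and $\mathrm{LP}$ is at least the value of every box. Only its reward depends on $R$, and $N$ is at most twice the number of quadruples.*

*Proof.* Treat $\alpha,\beta,a,b$ as tokens, with the following sets of carriers.

| Token | Carriers, excluding $t$ |
|---|---|
| $\alpha$ | $\Gamma_v$ |
| $\beta$ | $\Gamma_u$ |
| $a$ | $u$ and its descendants |
| $b$ | $v$ and its descendants |

Omit $\beta$ if it takes only one value. The state of a vertex $z\ne t$ consists of its own copy of each token it carries, together with a binary flag. The *flag rule* sets the flag to $1$ exactly when all parents of $z$ have flag $1$ and, for each token, the copies in $\mathrm{fa}(z)$ agree.

A chance vertex draws its copies uniformly and applies the flag rule. At a decision, an action is admissible if it obeys the flag rule. The reward is zero unless the parents of $t$ have flag $1$ and their copies agree. In that case it is $R/\kappa$, evaluated at these copies, where $\kappa$ is the probability of any one joint draw of the copies at the chance vertices.

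By Lemma 2(c), some parent of $u$ carries $\alpha$, and some parent of $v$ carries $\beta$ if that token is present. Together with $t$, each set of carriers is connected in the moral graph. Each token therefore reaches a parent of $t$, and the reward is well defined.

Every other vertex is an ancestor of $t$. Thus an admissible assignment with positive probability and positive reward has all flags equal to $1$. By connectivity, all its copies of each token agree. Call an assignment with these two properties *coherent*. Coherent assignments correspond bijectively to quadruples, and each contributes $R(\alpha,\beta,a,b)$ when it follows the policy.

No parent of $u$ carries $\beta$, $a$ or $b$. No parent of $v$ carries $\alpha$ or $b$, and some parent of $v$ carries $a$ exactly in the one-way case. On coherent assignments, $u$ and $v$ therefore have exactly the information of the two players. It follows that MEU is at most the value of the game.

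Conversely, each decision can copy each token it carries from a parent, except for $a$ at $u$ and $b$ at $v$. For $\alpha$ and $\beta$, this is Lemma 2(b). Let every decision copy from fixed parents and obey the flag rule, and let $u$ and $v$ answer according to $f$ and $g$. This policy has the value of $(f,g)$.

Finally, let $u$ and $v$ feed what they read into a box $P$ instead. Each action is then a function of the decision's own observation and its own output of $P$. This gives a feasible solution of (3) with the value of $P$. ∎

### 5.2 Hardness and strength of relaxations

In the one-way version, the first answer can be used as a message. A random shift makes that message nearly useless.

Given a projection game, let $\alpha=(i,m)$ with $m\in\mathbb Z_k$. Let $\beta=j$, $a\in\mathbb Z_k$ and $b\in\Sigma$. The *shifted game* has payoff

$$R\big((i,m),j,a,b\big)=\tfrac1k\,\mathbb P\big(e\text{ has ends }(i,j)\text{ and }\pi_e(b)=a+m\big).$$

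**Lemma 5.** *If the projection game has value $s$, both versions of the shifted game have value in $[s,\sqrt s\,]$.*

*Proof.* Labelings $\ell,\ell'$ give silent strategies $f(i,m)=\ell(i)-m$ and $g(j)=\ell'(j)$ of the same value.

For the upper bound, fix a one-way strategy $g$ and put

$$\theta_a(i,c)=\mathbb P\big(\pi_e(g(j,a))=c\mid i\big).$$

We have $\sum_c\theta_a(i,c)=1$. For fixed $a$, the map $g(\cdot,a)$ is a labeling, so $\mathbb E_i\max_c\theta_a(i,c)\le s$. With $m$ uniform, the best reply $f$ therefore has value

$$\mathbb E_{i,m}\max_a\theta_a(i,a+m)\le\Big(\mathbb E_{i,m}\sum_a\theta_a(i,a+m)^2\Big)^{1/2}=\Big(\frac1k\sum_a\mathbb E_i\sum_c\theta_a(i,c)^2\Big)^{1/2}\le\sqrt s.\qquad∎$$

*Proof of Theorem 1, part 2.* Choose a utility $t$ and decisions $u,v$ with incomparable regions, named so that $u$ is not a descendant of $v$. Lemmas 1, 4 and 5 turn a projection game of value $s$ into an instance on $G$ with

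$$s\le\mathrm{MEU}\le\sqrt s.$$

(a) This now follows from (A).

(b) Let $k$ be prime, let $i,j$ be independent and uniform in $\mathbb Z_k$, and let $\pi_{ij}(b)=ij-b$. A pair of labelings satisfies $(i,j)$ when the point $(i,\ell(i))$ lies on the line $y=jx-\ell'(j)$.

Let $d_j$ be the number of these points on line $j$. Two points determine at most one line, so $\sum_jd_j(d_j-1)\le k^2$ and $\sum_jd_j^2\le2k^2$. The Cauchy–Schwarz inequality gives $s\le\sqrt{2/k}$.

The box that draws $a$ uniformly and outputs $b=ij-a-m$ has uniform marginals and value $1$. Thus $\mathrm{LP}/\mathrm{MEU}\ge(k/2)^{1/4}$, while $N\le2k^5$.

(c) View a unique game on $n$ variables as a projection game with two copies of each variable. This multiplies its value by at most $4$. To see this, give each variable one of its two labels at random.

The resulting instance has $N\le2n^2k^3$, and only its reward depends on the constraints. Each labeling of the unique game gives a policy of the same value, and this policy does not depend on the constraints.

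A relaxation of polynomial size and gap $\lambda$ would therefore be a program of the kind considered in (C). Its optimum would be at most $2\lambda\sqrt\eta$ on games of value at most $\eta$. For small $\eta$ this is below $1-\eta$, a contradiction. ∎

## 6 Exact constants and unrestricted instances

### 6.1 Diagrams with one utility

**Theorem 2.** *Let $G$ be stratified, with one utility.*

1. *If $G$ has no signal, then $\mathrm{gap}(G)=1$.*
2. *If $G$ has a signal, then $\mathrm{gap}(G)\ge e/(e-1)$, with equality when $G$ has two decisions. Approximating MEU within any factor below $e/(e-1)$ is NP-hard.*

*Moreover, for each $k$ there is such a diagram with $2k$ decisions for which both lower bounds hold with $(e/(e-1))^k$.*

*Proof.* Without signals, every block is a single decision, and Proposition 2 gives part 1. With two decisions, the same proposition gives $\mathrm{gap}(G)\le1/\gamma_2$.

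A signal $u\to v$ satisfies the assumptions of Lemma 4 with $\beta$ constant. The one-way game then includes maximum coverage, as in Example 1, and (B) gives the hardness.

For the gap, take $\alpha\in\{1,\dots,n\}^n$, answers in $\{1,\dots,n\}$, and $R=n^{-n}\mathbf 1[\alpha_a=b]$. The value of this game is $1-(1-1/n)^n$. On inputs $\alpha$ and $a'$, let a box draw $a$ uniformly. It outputs $b=\alpha_{a'}$ if $a=a'$, and a uniform $b\ne\alpha_{a'}$ otherwise. Both marginals are uniform and the value is $1$. Letting $n$ tend to infinity proves part 2.

For the last statement, take $k$ paths $x_i\to u_i\to w_i$, with $x_i$ a chance vertex and $u_i,w_i$ decisions. Add chance vertices $s_i$ with parents $x_i,u_i,w_i$. For $i\ge2$, make $s_{i-1}$ a parent of $u_i$, $w_i$ and $s_i$. The utility $t$ has the single parent $s_k$.

The region $\Gamma_{u_i}$ consists of $t$, $s_i$ and all later stages, and $\Gamma_{w_i}=\Gamma_{u_i}\cup\{x_i\}$. The diagram is therefore stratified. Play an independent copy of one of the preceding games at each stage. Let $s_i$ indicate that the first $i$ stages were won, and let the reward be $s_k$. Then MEU is the $k$-th power of the value of one stage, and the product of $k$ winning boxes has value $1$. ∎

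For diagrams with one utility and two decisions, the gap of (3) is thus $1$, $e/(e-1)$ or $\infty$. In each case it is the best polynomial-time ratio, unless P = NP.

### 6.2 Removing the admissible sets

The upper bounds apply in particular to unrestricted instances. The lower bounds apply to them whenever the diagram can itself detect a forbidden action.

A *sensor* of a chance vertex $h$ is a chance vertex whose only parent is $h$ and which has a decision child. We require that $h$ have no decision child. Call $G$ *monitored* if, for every utility $t$, each decision $v$ of $G_t$ has a child $c$ such that:

- some directed path from $c$ to $t$, possibly of length zero, contains no decision;
- every parent of $v$ is a parent of $c$ or a sensor of a parent of $c$.

**Theorem 3.** *For monitored diagrams, Theorem 1 and parts 1 and 2 of Theorem 2 hold for unrestricted instances, with $1/20$ replaced by a positive constant depending on $G$.*

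*Proof.* Start from an instance on $G_t$. Enlarge the state of each vertex that has sensors so that it draws their values itself, and let the sensors copy these values. No observation of a decision changes. Each monitor $c$ can now compute the observation of its decision $v$.

Add an alarm bit to each vertex other than $t$ on the path from $c$ to $t$. The vertex $c$ raises the alarm when the action of $v$ is inadmissible, and the path transmits it. Set the reward to zero when an alarm is raised, and then allow all actions.

A run with positive reward raises no alarm. Restrict a new policy to alarm-free observations and correct its inadmissible actions. This gives an old policy that is at least as good. Conversely, old policies and feasible boxes extend, with the same value, by ignoring the alarms.

Thus MEU is unchanged and LP does not decrease. The state spaces grow polynomially, and the new probabilities do not depend on the reward. All the lower bounds therefore carry over. ∎

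Example 2 is monitored, and so are the POMDP and chess diagrams of Parmentier et al. (2019). None of them is stratified once the horizon is at least two. The small gaps observed on these families therefore cannot hold for all parameters, for any relaxation of polynomial size.

In a *sequential team*, there is one utility and it may depend on all variables. Such a diagram is monitored, with $c=t$. Its moral graph is complete, so $\Gamma_v$ is the complement of $K_v$.

**Corollary 1.** *For a sequential team with unrestricted actions and nonnegative rewards, the following statements are equivalent.*

1. *The sets $K_v$ form a chain.*
2. *The product relaxation has a bounded gap.*
3. *Some linear relaxation of polynomial size has a bounded gap.*

*Unless P = NP, they are also equivalent to the existence of a polynomial-time constant-factor approximation of MEU.*

## Conclusion

Solubility is sufficient for a linear program to be exact, while stratification is necessary and sufficient for a program of polynomial size to be within a constant factor. Communication from a better informed decision to a less informed one makes the problem NP-hard but costs only a constant. Two decisions with incomparable regions can play any projection game, and this rules out every constant.

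Two questions remain open. The first is the exact gap of stratified diagrams with more than two decisions or with several utilities. The second is the classification of unrestricted instances on diagrams that are not monitored. It needs a different criterion: the diagram $x\to u\to t\leftarrow v\leftarrow y$, with decisions $u$ and $v$, is not stratified, yet constant policies solve its unrestricted instances.
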